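# Logarithmic Damping Makes Classical Acceleration Local for ℓ₁-Regularized PageRank

Claude

*Autonomous unpublished manuscript*

## Abstract

Fountoulakis and Martínez-Rubio asked whether a classical accelerated method can compute $\ell_1$-regularized PageRank with degree-weighted work $\widetilde O((\rho\sqrt\alpha)^{-1})$, for teleportation parameter $\alpha$ and regularization weight $\rho$. We prove that one can. The method is the accelerated proximal-gradient method of Auslender–Teboulle and Tseng with weights $r/(k+r)$, run from zero on the original objective. If the damping parameter $r$ is logarithmic and at least $\ln(1/\rho)$, then on every graph the nodes that are ever activated have total volume $\widetilde O(1/\rho)$. No confinement hypothesis, restart, continuation or linear solver is needed. The threshold is sharp, including its constant: for every $c<1$, the same method with $r\le c\ln(1/\rho)$ can activate volume $\rho^{-1-\Omega(1)}$, even for constant $\alpha$. The main tool is an $\ell_1$-stability theorem for Nesterov's residual polynomials on sets of volume at most $e^r$.

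## 1 Introduction

Personalized PageRank scores the nodes of a graph by their proximity to a seed distribution $s$, and it is a basic tool of local graph clustering [ACL06]. Its $\ell_1$-regularized form [FRS+19] is

$$
\min_x\ \tfrac12x^\top\Big(\alpha I+\tfrac{1-\alpha}{2}\mathcal L\Big)x-\alpha s^\top D^{-1/2}x+\alpha\rho\sum_i\sqrt{d_i}\,|x_i|, \tag{RPPR}
$$

where $D=\operatorname{diag}(d_i)$ holds the degrees and $\mathcal L$ is the normalized Laplacian. The support of the minimizer has volume (sum of degrees) at most $1/\rho$, however large the graph is. A first-order method pays $d_i$ in each iteration for each nonzero coordinate $i$. Its cost therefore depends on the supports of all its iterates.

**Motivation.** The proximal-gradient method ISTA never leaves the optimal support and needs work $\widetilde O((\alpha\rho)^{-1})$. Momentum reduces the iteration count to $\widetilde O(\alpha^{-1/2})$, but it also activates nodes outside that support. Fountoulakis and Martínez-Rubio [FM26] ask whether classical acceleration can keep the $1/\rho$ scaling. For FISTA they give an instance on which it loses to ISTA. They also prove an upper bound that assumes all spurious activations stay in a set $\mathcal B$, and that contains an extra term $\sqrt{\operatorname{vol}(\mathcal B)}/(\rho\alpha^{3/2})$. Purpose-built algorithms have since reached $\widetilde O((\rho\sqrt\alpha)^{-1})$ [CWY26, Zho26], but they do not settle the question for classical methods.

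**An unconditional work bound.** We study the method of Auslender and Teboulle [AT06] and Tseng [Tse08], which uses one gradient and one soft-thresholding step per iteration. We only tune its weights $\theta_k=r/(k+r)$. With $r=\max\{5,\ln(1/\rho),\ln(3/\varepsilon)\}$, it reaches accuracy $\varepsilon$ on every graph with

$$
\text{total work }\ \widetilde O\Big(\frac1{\rho\sqrt\alpha}\Big)\qquad\text{and}\qquad\text{total activated volume }\ \widetilde O\Big(\frac1\rho\Big).
$$

**A sharp threshold.** If $r\le c\ln(1/\rho)$ with $c<1$, the activated volume can exceed $1/\rho$ by a power of $1/\rho$. This range includes the usual choice $r=2$.

**Contributions.**

- *A price for every activation.* We charge the first activation of each node to the dissipation of an energy. The total dissipation is bounded by the $\ell_1$ norms of the residuals of an unthresholded run (Lemmas 4.1 and 4.2).
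- *Stability of momentum in $\ell_1$.* On any node set of volume at most $e^r$, Nesterov's residual polynomials of all degrees have $\ell_1$ operator norm $O(\sqrt r)$ (Theorem 4.3).
- *A positive answer to the question of [FM26]* (Theorem 4.4). To our knowledge, this is also the first deterministic algorithm with accelerated work whose memory and number of distinct edges read are $\widetilde O(1/\rho)$.
- *A matching lower bound on the damping* (Theorem 4.6).

## 2 Related work

**Local algorithms and the COLT'22 problem.** Push [ACL06] and ISTA [FRS+19] have work linear in $1/\alpha$. Fountoulakis and Yang [FY22] asked for $\widetilde O((\rho\sqrt\alpha)^{-1})$. The active-set methods of [MWP23, WY26] improve the dependence on $\alpha$ at the cost of a factor of the support size. Cui, Wei and Yang [CWY26] reach the target with randomized Laplacian solves on growing sets. Their bound adapts to the optimal support, and derandomizing it costs a subpolynomial factor.

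The closest result is that of Zhou [Zho26], who reaches the target deterministically. His algorithm combines continuation in $\rho$ with accelerated corrections constrained by a box and a mass cap. Its storage bound is $\widetilde O((\rho\sqrt\alpha)^{-1})$, which we improve by a factor $1/\sqrt\alpha$. His analysis uses a second energy to control activations, and the energy in our Lemma 4.2 is in the same spirit.

For approximate PageRank, [LXYZ26] obtain almost-linear expected work, independent of $\alpha$, from a recursion on idealized Laplacian solves. We do not improve the running times of the solver-based methods.

**Classical acceleration on graphs.** The existing accelerated locality bounds for classical momentum methods are conditional. They require confinement in [FM26] and a run-dependent residual condition in [ZSB+24]. In distributed averaging, Berthier, Bach and Gaillard [BBG20] tune a Jacobi polynomial iteration to the dimension of the network. In our result $\ln(1/\rho)$ plays the role of a dimension that is valid for all graphs.

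**High damping and $\ell_p$ estimates.** Larger damping parameters were studied for their convergence properties in [CD15, SBC16]. Kindermann [Kin21] identified the corresponding residual polynomials in terms of Gegenbauer polynomials. Our $\ell_p$ estimate is a variant of the sector theorem of Liskevich and Perelmuter [LP95], proved by the two-point reduction of [Haa15, HKV16]. The lower bound uses Carne's Chebyshev argument [Car85].

## 3 Preliminaries and notation

The graph $(V,E)$ is finite, simple and undirected, with adjacency matrix $A$ and no isolated nodes. We write $\operatorname{vol}(S)=\sum_{i\in S}d_i$. The seed $s$ is any probability vector, $\alpha\in(0,1]$, and $\rho\in(0,1)$. Outside Appendix B, $C$ denotes an absolute constant that may change from line to line.

We use $D^{-1/2}x$ as the variable and call it $x$ again. This change preserves supports and objective values. Accordingly, **all inner products and norms are degree-weighted**:

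$$
\langle u,u'\rangle=\sum_id_iu_iu_i',\qquad \|u\|_p^p=\sum_id_i|u_i|^p.
$$

Put $P=D^{-1}A$, $Q=\alpha I+\frac{1-\alpha}2(I-P)$, $b=\alpha D^{-1}s$ and $\lambda=\alpha\rho$. Then (RPPR) is the minimization of

$$
F(x)=f(x)+\lambda\|x\|_1,\qquad f(x)=\tfrac12\langle x,Qx\rangle-\langle b,x\rangle .
$$

The operator $Q$ is self-adjoint, $\alpha I\preceq Q\preceq I$, and $\|b\|_2\le\|b\|_1=\alpha$. The minimizer satisfies $\langle x^\star,Qx^\star\rangle\le\langle b,x^\star\rangle$, so $\|x^\star\|_2\le1$. For $U\subseteq V$, we write $Q_U$ for the principal submatrix and $b_U$ for the restriction of $b$. Norms on $U$ keep the original degrees.

### 3.1 The accelerated proximal-gradient method

Fix $r\ge2$, and let $\theta_k=r/(k+r)$ and $x_0=z_0=0$. The method of [AT06, Tse08] is

$$
\begin{aligned}
y_k&=(1-\theta_k)x_k+\theta_kz_k,\qquad h_k=b-Qy_k,\\
z_{k+1}&=\operatorname{soft}_{\lambda/\theta_k}(z_k+h_k/\theta_k),\\
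x_{k+1}&=(1-\theta_k)x_k+\theta_kz_{k+1},
\end{aligned}\tag{APG}
$$

where $\operatorname{soft}_t(u)_i=\operatorname{sign}(u_i)\max\{|u_i|-t,0\}$. For $\lambda=0$ it coincides with FISTA [BT09] with momentum $(k-1)/(k+r)$. For $\lambda>0$ the two methods threshold different sequences. The middle step can be written as

$$
\theta_k(z_{k+1}-z_k)=h_k-\lambda\xi_{k+1},\qquad |\xi_{k+1,i}|\le1,\quad \xi_{k+1,i}z_{k+1,i}=|z_{k+1,i}|. \tag{1}
$$

**Definition 3.1.** As in [FM26], the work of $N$ iterations is

$$
\operatorname{Work}(N)=\sum_{k<N}\big(\operatorname{vol}(\operatorname{supp}y_k)+\operatorname{vol}(\operatorname{supp}x_{k+1})\big).
$$

The *activated set* is $U_N=\bigcup_{k\le N}\operatorname{supp}z_k$.

All iterates up to time $N$ are supported in $U_N$, so $\operatorname{Work}(N)\le2N\operatorname{vol}(U_N)$. A large $r$ retains the accelerated iteration count.

**Lemma 3.2.** If $r\ge5$ and $N\ge17r/\sqrt\alpha$, then $F(x_N)-F(x^\star)\le3\alpha e^{-r}$.

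## 4 Work analysis of APG in RPPR

Fix $N$ and put $U=U_N$. The first $N$ iterations are unchanged if the problem is restricted to $U$. We analyze this restricted run and obtain an inequality with $\operatorname{vol}(U)$ on one side and at most $\sqrt{\operatorname{vol}(U)}$ on the other. This takes the place of a confinement hypothesis. Omitted proofs are in Appendix A.

### 4.1 The price of an activation

For $1\le k\le N$, define the *dissipation*

$$
\mathcal D_k=\sum_{i\in U}d_i\,\xi_{k,i}\,(Qz_k)_i .
$$

A node $j$ stays inactive until its residual exceeds $\lambda$. Apart from the seed mass, this residual must arrive along edges from active neighbors. While it is below $\lambda/2$, the vector $\xi$ differs by at least $1/2$ across each such edge, and these edges contribute to the dissipation.

**Lemma 4.1.** $\displaystyle \lambda\operatorname{vol}(U)\le2\alpha+8\sum_{k<N}\theta_k\mathcal D_{k+1}$.

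### 4.2 Comparison with the unthresholded run

Define polynomials by $Z_0=1$, $Z_1(q)=1-q$, and

$$
Z_{k+1}(q)=(1-q)\Big(Z_k(q)+\frac{k}{k+r-1}\big(Z_k(q)-Z_{k-1}(q)\big)\Big). \tag{2}
$$

These are the residual polynomials of Nesterov's method with momentum $k/(k+r-1)$. They also describe the sequence $z_k$ when $\lambda=0$. The next lemma removes the thresholding from the analysis.

**Lemma 4.2.** $\displaystyle \sum_{k<N}\theta_k\mathcal D_{k+1}\le\alpha\sum_{k<N}\theta_k\big(1+\|Z_{k+1}(Q_U)\|_{1\to1}\big)$.

### 4.3 Stability of momentum in ℓ₁

Without momentum the residual operator is $(I-Q_U)^k$, which is an $\ell_1$ contraction. With momentum the residual behaves like a damped wave, and its $\ell_1$ norm can grow exponentially as it spreads. The next theorem shows that such growth requires volume larger than $e^r$.

**Theorem 4.3.** For all $r\ge5$, $k\ge0$ and $U\subseteq V$,

$$
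\|Z_k(Q_U)\|_{1\to1}\le C\sqrt r\,\max\{1,e^{-r}\operatorname{vol}(U)\}^{1/2}.
$$

The proof writes $Z_k$ as a contour integral of resolvent powers. Each point of the contour is estimated in its own $\ell_p$ norm.

### 4.4 Work bound

**Theorem 4.4.** Let $r\ge5$ and $N\ge1$. On every graph and for every seed distribution, (APG) satisfies

$$
\operatorname{vol}(U_N)\le\max\Big\{\frac B\rho,\ \frac{B^2e^{-r}}{\rho^2}\Big\},\qquad B=Cr^{3/2}\ln\Big(2+\frac Nr\Big).
$$

In particular, let $r\ge\max\{5,\ln(1/\rho),\ln(3/\varepsilon)\}$ and $N=\lceil17r/\sqrt\alpha\rceil$. Then $F(x_N)-F(x^\star)\le\varepsilon$, and

$$
\operatorname{vol}(U_N)=O\Big(\frac{r^3\ln^2(2/\alpha)}{\rho}\Big),\qquad
\operatorname{Work}(N)=O\Big(\frac{r^4\ln^2(2/\alpha)}{\rho\sqrt\alpha}\Big).
$$

**Proof.** We have $\sum_{k<N}\theta_k\le1+r\ln(1+N/r)$. Combining Lemmas 4.1 and 4.2 with Theorem 4.3, and dividing by $\alpha$, gives

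$$
\rho\operatorname{vol}(U)\le B\max\{1,e^{-r}\operatorname{vol}(U)\}^{1/2}.
$$

Solving for $\operatorname{vol}(U)$ proves the first claim. The rest follows from $e^{-r}\le\rho$, Lemma 3.2 and $\operatorname{Work}(N)\le2N\operatorname{vol}(U)$. ∎

**Remark 4.5.** For $\varepsilon\le1$ and $r=5+2\ln(1/(\alpha\rho\varepsilon))$, we have $e^{-r}B/\rho=O(1)$. The work bound then improves to $O(r^{5/2}\ln(2/\alpha)/(\rho\sqrt\alpha))$. The method reads adjacency lists only in $U_N$, and it stores values only on $U_N$, its neighbors and the seeds. It therefore uses $O(\operatorname{vol}(U_N)+|\operatorname{supp}s|)$ words of memory in the real-number model.

### 4.5 Less damping destroys locality

**Theorem 4.6.** For every $c\in(0,1)$ there are $\alpha_0,\rho_0,\delta>0$ with the following property. Let $\alpha\le\alpha_0$, $\rho\le\rho_0$ and $2\le r\le c\ln(1/\rho)$. Then there is a connected graph with a single seed on which one of the first $\alpha_0^{-1/2}\ln(1/\rho)$ iterations of (APG) activates new nodes of total volume at least $\rho^{-1-\delta}$. In particular,

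$$
\operatorname{Work}(N)\ge\rho^{-1-\delta}\qquad\text{for all }N\ge\alpha^{-1/2}\ln(1/\rho).
$$

For fixed $\alpha$, this exceeds the worst-case work of ISTA at any accuracy polynomial in $\rho$ by a power of $1/\rho$. The construction and proof are in Appendix B.

## 5 Conclusion, limitations and future work

A classical accelerated method improves $1/\alpha$ to $1/\sqrt\alpha$ and keeps the $1/\rho$ scaling on every graph, up to logarithmic factors. Its worst-case locality has a sharp threshold at $r=\ln(1/\rho)$.

The proof of Lemma 4.2 uses the fact that the threshold acts on $z_k$. We do not know whether FISTA with the same damping satisfies Theorem 4.4. Our bounds are in terms of $1/\rho$, and it is open whether the volume of the optimal support at regularization $\rho/2$ can replace it. Theorem 4.6 concerns runs of a prescribed length and does not consider adaptive stopping rules. We have not optimized the logarithmic factors.

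## A Proofs

### A.1 Convergence

**Proof of Lemma 3.2.** Let $\Delta_k=F(x_k)-F(x^\star)$. Define the convex minorant $F_k(u)=f(y_k)-\langle h_k,u-y_k\rangle+\lambda\|u\|_1$ of $F$. Smoothness gives

$$
F(x_{k+1})\le F_k(x_{k+1})+\tfrac{\theta_k^2}2\|z_{k+1}-z_k\|_2^2 .
$$

The point $z_{k+1}$ minimizes the $\theta_k$-strongly convex function $F_k+\frac{\theta_k}2\|\cdot-z_k\|_2^2$. This yields the standard inequality [Tse08], valid for every $u$:

$$
F(x_{k+1})\le(1-\theta_k)F(x_k)+\theta_kF(u)+\tfrac{\theta_k^2}2\big(\|z_k-u\|_2^2-\|z_{k+1}-u\|_2^2\big). \tag{3}
$$

Take $u=x^\star$, divide by $\theta_k^2$, and telescope using $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$. We get $\Delta_k\le\theta_{k-1}^2/2$ and $\|z_k-x^\star\|_2\le1$. By convexity, $\|x_k-x^\star\|_2\le1$ as well.

Next take $u=u_k:=(x_k+x^\star)/2$. Strong convexity gives

$$
F(u_k)-F(x^\star)\le\tfrac12\Delta_k-\tfrac\alpha8\|x_k-x^\star\|_2^2 .
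$$

Also $z_{k+1}-u_{k+1}=(1-\frac{\theta_k}2)(z_{k+1}-u_k)+\frac{\theta_k}2\cdot\frac{x_k-x^\star}2$, so by convexity of the squared norm,

$$
\frac{\theta_k^2}{2-\theta_k}\|z_{k+1}-u_{k+1}\|_2^2\le\frac{\theta_k^2}2\|z_{k+1}-u_k\|_2^2+\frac{\theta_k^3}8\|x_k-x^\star\|_2^2 .
$$

Put $L_k=\Delta_k+\frac{\theta_k^2}{2-\theta_k}\|z_k-u_k\|_2^2$. Adding the last inequality to (3) shows that $L_{k+1}\le(1-\theta_k/2)L_k$ whenever $\theta_k^2\le\alpha$.

For $k_0=\lceil r/\sqrt\alpha\rceil$ we have $\theta_{k_0-1}^2\le\alpha$, and hence $L_{k_0}\le\frac\alpha2+\frac{9\alpha}4\le3\alpha$. Since $k_0+r\le2.2r/\sqrt\alpha$ and $2.2/17<e^{-2}$,

$$
\Delta_N\le3\alpha\Big(\frac{k_0+r}{N+r}\Big)^{r/2}\le3\alpha e^{-r}.\qquad∎
$$

### A.2 Activation and dissipation

**Proof of Lemma 4.1.** Let $\tilde\xi_k$ equal $\xi_k$ on $U$ and zero elsewhere. Since $z_k$ is supported in $U$,

$$
\mathcal D_k=\langle\tilde\xi_k,Qz_k\rangle=\alpha\|z_k\|_1+\sum_{\{i,j\}\in E}\frac{1-\alpha}2(\tilde\xi_{k,i}-\tilde\xi_{k,j})(z_{k,i}-z_{k,j}). \tag{4}
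$$

Every edge term is nonnegative, because $|\tilde\xi_{k,i}|\le1$ and $\tilde\xi_{k,i}z_{k,i}=|z_{k,i}|$ for all $i$.

For $j\in U$, let $T_j$ be the first $k$ with $|h_{k,j}|>\lambda/2$. By induction from (APG) and (1),

$$
z_{k+1,j}=0\quad\text{and}\quad|\xi_{k+1,j}|\le\tfrac12\qquad\text{for all }k<T_j. \tag{5}
$$

Since $j\in U_N$, this shows that $T_j$ exists and $T_j<N$. It also gives $y_{T_j,j}=0$.

The averaging steps imply $|y_T|\le2\sum_{k<T}\theta_k|z_{k+1}|$ coordinatewise. Evaluating $h_{T_j}=b-Qy_{T_j}$ at $j$, we obtain

$$
\frac{\lambda d_j}2<d_jb_j+\sum_{k<T_j}\theta_k\sum_{i\sim j}(1-\alpha)|z_{k+1,i}| .
$$

By (5), each quantity $(1-\alpha)|z_{k+1,i}|$ here is at most four times the term of the edge $\{i,j\}$ in formula (4) for $\mathcal D_{k+1}$. If both endpoints charge an edge at the same time $k$, then $z_{k+1}$ vanishes at both, and both charges are zero. Summing over $j\in U$ therefore gives

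$$
\tfrac\lambda2\operatorname{vol}(U)\le\alpha+4\sum_{k<N}\theta_k\mathcal D_{k+1}.\qquad∎
$$

**Proof of Lemma 4.2.** The argument works for any $U\supseteq U_N$. Restrict all vectors to $U$, write $Q,b$ for $Q_U,b_U$, and put $\|u\|_Q^2=\langle u,Qu\rangle$. Equation (1) remains true for $k<N$. Let $\bar x_k,\bar y_k,\bar z_k,\bar h_k$ be the run of (APG) on $U$ with $\lambda=0$.

*The unthresholded run.* Put $R_k=b-Q\bar z_k$. Then $\theta_k(R_{k+1}-R_k)=-Q\bar h_k$, so $R_0=b$ and $R_1=(I-Q)b$. For $k\ge1$ we have $\bar x_k=\bar y_{k-1}+\bar h_{k-1}$, and hence

$$
\bar h_k=(1-\theta_k)(I-Q)\bar h_{k-1}+\theta_kR_k .
$$

Apply $-Q/\theta_k$ and use $(1-\theta_k)\theta_{k-1}/\theta_k=k/(k+r-1)$. The result is recurrence (2) for $R_k$. Thus $R_k=Z_k(Q)b$, and

$$
\|Q\bar z_k\|_1\le\alpha\big(1+\|Z_k(Q)\|_{1\to1}\big). \tag{6}
$$

*The difference of the two runs.* Let $\hat x_k=x_k-\bar x_k$, and define $\hat y_k,\hat z_k$ in the same way. Put $\theta=\theta_k$ and $\Delta=\hat z_{k+1}-\hat z_k$. Then

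$$
\theta\Delta+Q\hat y_k+\lambda\xi_{k+1}=0 .
$$

Take the inner product with $2\theta Q\hat z_{k+1}$. The first term gives

$$
\theta^2\big(\|\hat z_{k+1}\|_Q^2-\|\hat z_k\|_Q^2+\|\Delta\|_Q^2\big).
$$

For the second, use $\theta\hat z_{k+1}=\hat x_{k+1}-(1-\theta)\hat x_k$, $\hat x_{k+1}-\hat y_k=\theta\Delta$ and $Q^2\preceq Q$:

$$
\begin{aligned}
2\langle Q\hat y_k,\theta Q\hat z_{k+1}\rangle
&\ge\|Q\hat y_k\|_2^2+\|Q\hat x_{k+1}\|_2^2-\theta^2\|Q\Delta\|_2^2-(1-\theta)\big(\|Q\hat y_k\|_2^2+\|Q\hat x_k\|_2^2\big)\\
&\ge\|Q\hat x_{k+1}\|_2^2-\|Q\hat x_k\|_2^2-\theta^2\|\Delta\|_Q^2 .
\end{aligned}
$$

Define $E_k=\|Q\hat x_k\|_2^2+\theta_k^2\|\hat z_k\|_Q^2$. Since $\theta_{k+1}\le\theta_k$, we have shown that

$$
E_{k+1}-E_k+2\lambda\theta_k\langle\xi_{k+1},Q\hat z_{k+1}\rangle\le0. \tag{7}
$$

Sum over $k<N$ and use $E_0=0\le E_N$. This gives

$$
\sum_{k<N}\theta_k\mathcal D_{k+1}\le\sum_{k<N}\theta_k\langle\xi_{k+1},Q\bar z_{k+1}\rangle\le\sum_{k<N}\theta_k\|Q\bar z_{k+1}\|_1 .
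$$

Now apply (6). ∎

### A.3 Stability in ℓ₁

Put $\nu=(r-1)/2$ and $w=1-q$, and let $(a)_k$ denote the rising factorial. Differentiating $(1-2w\omega+w\omega^2)^{-\nu}$ in $\omega$ shows that its Taylor coefficients satisfy

$$
(k+1)g_{k+1}=2w(k+\nu)g_k-w(k+2\nu-1)g_{k-1}.
$$

Comparing with (2), we get

$$
\sum_{k\ge0}\frac{(2\nu)_k}{k!}Z_k(q)\,\omega^k=(1-2w\omega+w\omega^2)^{-\nu}. \tag{8}
$$

Equivalently, $Z_k(q)=w^{k/2}C_k^\nu(\sqrt w)/C_k^\nu(1)$, where $C_k^\nu$ is the Gegenbauer polynomial, as in [Kin21].

**Lemma A.1 (Contour formula).** Let $k\ge2$ and $\nu\ge2$. Define $\tau>0$ by $\tanh(\tau/2)=\gamma:=2\nu/(k+2\nu-1)$, and put $\kappa=\cosh\tau$ and $\sigma=\sinh\tau$. Let $\mathcal E$ be the ellipse

$$
\zeta(\varphi)=\cosh(\tau+\mathrm i\varphi)=\kappa\cos\varphi+\mathrm i\sigma\sin\varphi .
$$

There is a function $K$ such that, whenever $x=1-2q$ lies strictly inside $\mathcal E$,

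$$
Z_k(q)=\int_{-\pi}^{\pi}K(\varphi)\,(\zeta(\varphi)-x)^{-\nu}d\varphi,\qquad
|K(\varphi)|\le\frac{C\sqrt\nu}\gamma\Big((\kappa-1)e^{-(1-\cos\varphi)/\sigma}\Big)^\nu .
$$

For each $\varphi$, the power is a branch that is analytic in $x$ inside $\mathcal E$.

**Proof.** The points $\omega=2/(1+e^\chi)$ with $\operatorname{Re}\chi\ge\tau$, together with $0$, form a closed disc with $0$ in its interior. At these points

$$
1-2w\omega+w\omega^2=\frac{\cosh\chi-x}{\cosh\chi+1}\ne0 .
$$

We may therefore extract the coefficient of $\omega^k$ in (8) by integrating over the boundary $\chi=\tau+\mathrm i\varphi$. With $g=(\kappa+\cos\varphi)/(\kappa+1)$, on the boundary we have

$$
|\omega|=(1-\gamma)g^{-1/2},\qquad|d\omega/\omega|\le g^{-1/2}d\varphi,\qquad|\cosh\chi+1|=(\kappa-1)\gamma^{-2}g .
$$

This gives the formula with

$$
|K|\le\frac{(\kappa-1)^\nu g^{(k+2\nu-1)/2}}{2\pi\Pi},\qquad \Pi=\frac{(2\nu)_k}{k!}(1-\gamma)^k\gamma^{2\nu}.
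$$

Since $\gamma(\kappa+1)=\sigma$, we have $g^{(k+2\nu-1)/2}=g^{\nu/\gamma}\le e^{-\nu(1-\cos\varphi)/\sigma}$. Finally, Stirling's formula gives

$$
\Pi=\frac{k-1}k\,\gamma\binom{k-1+2\nu}{k-1}(1-\gamma)^{k-1}\gamma^{2\nu}\ge\frac\gamma{C\sqrt\nu}.\qquad∎
$$

Let $M=I-2Q_U=(1-\alpha)P_U-\alpha I$. The matrix $(d_iM_{ij})$ is symmetric, and $\sum_j|M_{ij}|\le1$ for every $i$. Hence $\|M\|_{1\to1}\le1$, and $M$ is diagonalizable with spectrum in $[-1,1]$.

**Lemma A.2 (Resolvent powers).** Let $n,\zeta\in\mathbb C$ with $|n|=1$. Suppose that $|\operatorname{Re}n|\le a\le1$ and $H:=\operatorname{Re}(\bar n\zeta)>a$. Then, for any branch that is continuous on $[-1,1]$,

$$
\|(\zeta I-M)^{-\nu}\|_{1\to1}\le\operatorname{vol}(U)^{(1-a)/2}(H-a)^{-\nu}.
$$

**Proof.** Put $p=2/(1+a)$. We first show that $\|e^{t\bar nM}\|_{p\to p}\le e^{at}$ for $t\ge0$. This is immediate if $a=1$, so assume $p>1$.

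For $u\in\mathbb C^U$, set $u_i^*=\bar u_i|u_i|^{p-2}$, with $0^*=0$. Along the flow $\dot u=\bar nMu$,

$$
\frac1p\frac d{dt}\|u\|_p^p=\frac12\sum_{i,j}d_iM_{ij}\operatorname{Re}\big(\bar n(u_ju_i^*+u_iu_j^*)\big). \tag{9}
$$

Pairs with $u_iu_j=0$ contribute nothing. For the others, write $u_j/u_i=e^{2y/p+\mathrm i\psi}$ with $y,\psi$ real. Then

$$
u_ju_i^*+u_iu_j^*=(|u_i|^p+|u_j|^p)\,\frac{\cosh(ay+\mathrm i\psi)}{\cosh y}.
$$

By Cauchy–Schwarz and $|\sinh(ay)|\le a|\sinh y|$,

$$
\big|\operatorname{Re}\big(\bar n\cosh(ay+\mathrm i\psi)\big)\big|\le\sqrt{(\operatorname{Re}n)^2+\sinh^2(ay)}\le a\cosh y .
$$

So (9) is at most $a\|u\|_p^p$, which proves the semigroup bound.

Up to a scalar of modulus one,

$$
(\zeta I-M)^{-\nu}=\frac1{\Gamma(\nu)}\int_0^\infty t^{\nu-1}e^{-t\bar n\zeta}e^{t\bar nM}dt .
$$

Its $\ell_p$ operator norm is therefore at most $(H-a)^{-\nu}$. To conclude, use $\|u\|_p\le\|u\|_1\le\operatorname{vol}(U)^{1-1/p}\|u\|_p$ and $1-1/p=(1-a)/2$. ∎

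**Proof of Theorem 4.3.** For $k\le1$ the norm is at most $1$, because $Z_1(Q_U)=(I+M)/2$. Let $k\ge2$, and put $\Lambda=\max\{1,e^{-2\nu}\operatorname{vol}(U)\}^{1/2}$. Then $\operatorname{vol}(U)^{(1-a)/2}\le\Lambda e^{\nu(1-a)}$ for all $a\in[0,1]$.

Write $u=|\cos\varphi|$. For any admissible choice of $(n,a)$ at each $\varphi$, Lemmas A.1 and A.2 give

$$
\|Z_k(Q_U)\|_{1\to1}\le\frac{C\sqrt\nu\,\Lambda}{\gamma}\int_{-\pi}^\pi G^\nu d\varphi,\qquad
G=\frac{\kappa-1}{H-a}\exp\Big(1-a-\frac{1-u}\sigma\Big).
$$

Since $\nu\ge2$, it suffices to arrange $G\le1$ and $\int G^2d\varphi\le C\gamma$. In both cases below, $G$ depends only on $u$ and equals $1$ at $u=1$.

*Case 1: $\kappa^2\le\kappa+\sigma$.* Put $J=\sqrt{\kappa^2-u^2}\ge\sigma$. Take the outward normal $n=(\sigma\cos\varphi+\mathrm i\kappa\sin\varphi)/J$ of the ellipse, and take $a=\sigma u/J$. Then

$$
H=\frac{\kappa\sigma}J,\qquad H-a=\sigma\sqrt{\frac{\kappa-u}{\kappa+u}}>0 .
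$$

Differentiating gives

$$
J^3\frac{d}{du}\ln G=\kappa J-\kappa^2\sigma+\frac{J^3}\sigma\ge\sigma(\kappa+\sigma-\kappa^2)\ge0 .
$$

Hence $G\le1$. Moreover $G^2\le e^2(\kappa-1)/(\kappa-u)$. Since $\int_{-\pi}^\pi(\kappa\pm\cos\varphi)^{-1}d\varphi=2\pi/\sigma$,

$$
\int_{-\pi}^\pi G^2d\varphi\le4\pi e^2\,\frac{\kappa-1}\sigma=4\pi e^2\gamma .
$$

*Case 2: $\kappa^2>\kappa+\sigma$.* This condition is equivalent to $\kappa^3-\kappa^2-\kappa-1>0$. It forces $\kappa>1.83$, $\sigma>3/2$ and $\gamma>1/2$. Take $n=\zeta/|\zeta|$ and $a=1$, so that $H=\sqrt{\sigma^2+u^2}>1$. Then

$$
\frac d{du}\ln G=\frac{H(H-1)-\sigma u}{\sigma H(H-1)} .
$$

The numerator equals $\kappa^2-\kappa-\sigma>0$ at $u=1$. Its derivative is

$$
u(2-1/H)-\sigma\le2-1/\kappa-\sigma<0,
$$

because $\sigma+(1+\sigma^2)^{-1/2}$ is increasing and exceeds $2$ at $\sigma=3/2$. So the numerator is positive on $[0,1]$, and $G\le1$. Finally, $\int G^2d\varphi\le2\pi\le4\pi\gamma$. ∎

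## B Less damping destroys locality: a lower bound

We build graphs on which the unthresholded residual places a polynomially large mass on one layer. We then show that the thresholded run must activate a layer of comparable volume.

Put $\ell=\ln(1/\rho)$. Constants denoted by $C$ may now depend on $c$ and on the fixed parameters below, but not on $\rho,\alpha,r$ or $m$. We use the following classical facts for $\nu>0$ [Sze75]. The polynomial $C_k^\nu$ has $k$ simple zeros in $(-1,1)$. It satisfies $|C_k^\nu|\le C_k^\nu(1)$ on $[-1,1]$, and

$$
C_k^\nu(x)/C_k^\nu(1)=x^k\,{}_2F_1\big(-\tfrac k2,\tfrac{1-k}2;\nu+\tfrac12;1-x^{-2}\big). \tag{10}
$$

### B.1 Construction

Fix $t>0$, and let $n_0=1$ and $n_{j+1}=\lceil e^tn_j\rceil$. Form layers of sizes $n_0,n_1,\dots$, and join consecutive layers by complete bipartite graphs. Take $m$ copies and identify their roots to one node $v$, which is the seed.

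*Level $j$* is the set of nodes at distance $j$ from $v$, and $\mathbf 1_j$ is its indicator. Its volume is $mW_j$, where $W_j$ is increasing and $e^{2tj}/C\le W_j\le Ce^{2tj}$. We describe the graph as infinite. Deleting the levels beyond $k+1$ changes neither the first $k$ iterations nor $Z_k(Q)b$.

On functions that are constant on levels,

$$
(Pu)(j)=p_ju(j+1)+(1-p_j)u(j-1),\qquad 0\le p_j-\frac{e^t}{2\cosh t}\le Ce^{-tj},
$$

where $p_0=1$ and $p_j=n_{j+1}/(n_{j+1}+n_{j-1})$. In particular, all iterates of (APG) are constant on levels.

For a given $k$, define

$$
R(x)=Z_k\big(\alpha+\tfrac{1-\alpha}2(1-x)\big),\qquad
\mu_j=\tfrac1\alpha\langle Z_k(Q)b,\mathbf 1_j\rangle=(R(P)\mathbf 1_j)(v).
$$

The numbers $\mu_j$ do not depend on $m$, and they vanish for $j>k$.

### B.2 Results

**Lemma B.1.** Put $x_{a,\psi}=\cosh(a+\mathrm i\psi)/\cosh t$.

1. For fixed $0<a\le t$ and real $\psi$, we have $|R(x_{a,\psi})|\le C\sum_j|\mu_j|$.
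2. For fixed $a>0$, we have $|\mu_j|\le Ce^{(t-a)j}\max_\psi|R(x_{a,\psi})|$.

**Proof.** For part 1, solve $Pu=x_{a,\psi}u$ level by level, starting from $u(0)=1$. The transfer matrices of this recurrence are within $Ce^{-tj}$ of a matrix with eigenvalues $e^{-t\pm(a+\mathrm i\psi)}$. These eigenvalues are distinct and have modulus at most $1$. In a suitable fixed norm, the transfer matrices therefore have norm at most $1+Ce^{-tj}$, so $u$ is bounded. Now use

$$
R(x_{a,\psi})=(R(P)u)(v)=\sum_j\mu_ju(j).
$$

For part 2, the positive function $u(j)=e^{-tj}$ satisfies $Pu\le u/\cosh t$. The Schur test gives $\|P\|_{2\to2}\le1/\cosh t$. Expand $R(x)=\sum_ic_iT_i(x\cosh t)$ in Chebyshev polynomials. Cauchy's estimate gives

$$
|c_i|\le2e^{-ai}\max_\psi|R(x_{a,\psi})|.
$$

The value $(T_i(P\cosh t)\mathbf 1_j)(v)$ is zero for $i<j$, and its modulus is always at most $\sqrt{W_j/W_0}$. Sum over $i\ge j$. ∎

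**Lemma B.2.** Fix $t,\delta,C_1>0$, and let $\rho$ be sufficiently small. Suppose that $1\le k\le C_1\ell$, and that some $j$ satisfies

$$
W_j\le1/\rho\qquad\text{and}\qquad|\mu_j|\ge\rho^{-3\delta}. \tag{11}
$$

Then, for a suitable $m$, one of the first $k$ iterations activates a new level of volume at least $\rho^{-1-\delta}$.

**Proof.** Since $|Z_k|\le1$ on $[0,1]$, we have $|\mu_0|\le1$, and so $j\ge1$. Choose $m$ such that $W:=mW_j$ lies in $[\rho^{-1-2\delta},2\rho^{-1-2\delta}]$. Each level with index between $j-1$ and $k$ then has volume at least $W/C\ge\rho^{-1-\delta}$.

Suppose that none of these levels meets $U_k$. Then $b$ and $Qz_k$ vanish on level $j$. By (1), the vectors $\xi_1,\dots,\xi_k$ are supported on the levels below $j$, so $\|\xi_i\|_2\le C\sqrt W$.

Apply (7) on the whole truncated graph. Since $\theta_i\le2\theta_{i+1}$, it gives

$$
E_{i+1}-E_i\le C\lambda\sqrt W\sqrt{E_{i+1}} .
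$$

Hence $\max_{i\le k}\sqrt{E_i}\le C\lambda k\sqrt W$, and $\|Q\hat z_k\|_2\le\sqrt{E_k}/\theta_k\le C\lambda k^2\sqrt W$. It follows that

$$
|\mu_j|=\tfrac1\alpha|\langle Q\hat z_k,\mathbf 1_j\rangle|\le C\rho k^2W\le C\ell^2\rho^{-2\delta}.
$$

This contradicts (11) for small $\rho$. ∎

**Proof of Theorem 4.6.** We verify (11) in two ranges of $\nu$, separated by a small absolute constant $c_0$. Throughout, $\rho$ is sufficiently small.

**Range 1: $1/2\le\nu\le c_0\ell$.** Take $t=1$ and $k=\lfloor\ell/3\rfloor$, so that $W_j\le1/\rho$ for all $j\le k$. Since $3/4<\tanh1$, Lemma B.1(1) applies at $x=3\mathrm i/4$.

For $w=(1-\alpha)(1+x)/2$, factor

$$
1-2w\omega+w\omega^2=(1-\varrho_+\omega)(1-\varrho_-\omega).
$$

At $\alpha=0$ we have $\varrho_+=\frac12+\mathrm i$ and $\varrho_-=\frac12-\frac{\mathrm i}4$. For small $\alpha$ it follows that $|\varrho_+|\ge1.1$ and $|\varrho_-/\varrho_+|\le2/3$. By (8),

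$$
\frac{(2\nu)_k}{k!}R(x)=\frac{(\nu)_k}{k!}\,\varrho_+^k\,\Phi\Big(\frac{\varrho_-}{\varrho_+}\Big),\qquad
\Phi(u)=\frac{k!}{(\nu)_k}\sum_{i=0}^k\frac{(\nu)_i(\nu)_{k-i}}{i!\,(k-i)!}u^i .
$$

The function $e^{-\mathrm ik\psi}\Phi(e^{2\mathrm i\psi})$ is a multiple of $C_k^\nu(\cos\psi)$, so all zeros of $\Phi$ lie on the unit circle. Also $\Phi(0)=1$. The $i$th coefficient of $\Phi$ is at most $(\nu)_i/i!$ if $\nu\ge1$, and at most $1$ if $\nu<1$. In both cases $|\Phi(u)|\le(1-|u|)^{-2\nu}$.

Apply Harnack's inequality to the nonnegative harmonic function $2\nu\ln4-\ln|\Phi|$ on $|u|<3/4$. It gives $|\Phi(u)|\ge4^{-32\nu}$ for $|u|\le2/3$.

We also have $(\nu)_k/k!\ge1/(2k)$. Evaluating the series of $(1-\omega)^{-2\nu}$ at $\omega=1/1.05$ shows that $(2\nu)_k/k!\le1.05^k\,21^{2\nu}$. Therefore

$$
|R(x)|\ge\frac{1.04^k}{2k}\,4^{-32\nu}\,21^{-2\nu}\ge e^{\ell/100}
$$

if $c_0$ is small enough. At most $k+1$ of the $\mu_j$ are nonzero, so Lemma B.1(1) gives (11) with $\delta=1/400$.

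**Range 2: $c_0\ell\le\nu\le c\ell/2$.** Fix a small $\eta>0$ depending on $c$. Put $t=\eta^5$, assume $\alpha\le t^3$, and take

$$
k=\Big\lceil\frac{2\nu}t\sqrt{\frac2{1-\eta}}\,\Big\rceil .
$$

We may assume $r\ge1/t$. In this part, the constants in $O(\cdot)$ are absolute. The parameter of Lemma A.1 satisfies $\tau^2=2t^2(1-\eta+O(t))$.

*Step 1: the large levels carry little mass.* Put $a=(1+\eta)t$. In a unit direction $n$, the support function of $\mathcal E$ is $\sqrt{\sinh^2\tau+(\operatorname{Re}n)^2}$. That of the ellipse $\{x_{a,\psi}\}_\psi$ is $\sqrt{\sinh^2a+(\operatorname{Re}n)^2}/\cosh t$. By Cauchy–Schwarz, using $\tanh^2t+\cosh^{-2}t=1$, the first exceeds the second by at least

$$
\tanh t\,\sqrt{\sinh^2\tau-\sinh^2a}=t^2\big(1-2\eta+O(\eta^2)\big).
$$

To evaluate $R(x_{a,\psi})$, we apply Lemma A.1 at the point $(1-\alpha)x_{a,\psi}-\alpha$, which is within $O(t^3)$ of $x_{a,\psi}$. This point therefore lies inside $\mathcal E$, at distance at least $t^2(1-2\eta-O(\eta^2))$ from it. Since $\kappa-1=t^2(1-\eta+O(t))$, we obtain

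$$
\max_\psi|R(x_{a,\psi})|\le C\sqrt\nu\,e^{\nu(\eta+O(\eta^2))}.
$$

If $W_j>1/\rho$, then $tj\ge\ell/2-C\ge\nu/c-C$. By Lemma B.1(2),

$$
\sum_{j:\,W_j>1/\rho}|\mu_j|\le C\sqrt\nu\,\exp\big(\nu\eta(1-1/c+O(\eta))\big)\le1, \tag{12}
$$

provided that $\eta$ is small compared with $1/c-1$.

*Step 2: the total mass is large.* Write $Z_k(q)=\prod_{i=1}^k(1-q/q_i)$, where all $q_i\in(0,1]$.

We first bound the zeros from below. Put $\beta=k/(k+2\nu)$ and suppose that $0\le q\le\big(\frac{1-\beta}{1+\beta}\big)^2$. Then $Z_{i+1}(q)/Z_i(q)\in[\frac{2\beta}{1+\beta},1]$ for all $i<k$. Indeed, by (2) and induction, each ratio lies between $(1-q)\frac{1+\beta}2\ge\frac{2\beta}{1+\beta}$ and $1-q$. Hence

$$
\min_iq_i\ge\Big(\frac\nu{k+\nu}\Big)^2\ge\frac{t^2}{10}.
$$

Let $S_l=\sum_iq_i^{-l}$. By (10),

$$
Z_k(q)=w^k\Big(1-A_1\frac qw+A_2\frac{q^2}{w^2}-\cdots\Big),\qquad A_1=\frac{k(k-1)}{2r},\quad A_2=\frac{k(k-1)(k-2)(k-3)}{8r(r+2)}.
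$$

Expanding $\ln Z_k$ at zero gives $S_1=k+A_1$ and $S_2=k+2A_1+A_1^2-2A_2$. Here

$$
A_1^2-2A_2=\frac{k(k-1)\big(2k(k-1)+r(4k-6)\big)}{4r^2(r+2)} .
$$

Therefore

$$
S_1=\frac{r(1+O(t))}{t^2(1-\eta)},\qquad S_2=\frac{2r(1+O(t))}{t^4(1-\eta)^2},\qquad S_l\le S_1\Big(\frac{10}{t^2}\Big)^{l-1}.
$$

Now take $x=x_{t,\eta t}=\cos(\eta t)+\mathrm i\tanh t\,\sin(\eta t)$. Then $R(x)=Z_k(q)$ with

$$
q=\tfrac{t^2}4(\eta^2-2\mathrm i\eta)+O(t^3).
$$

Consider the convergent series $\ln|Z_k(q)|=-\sum_{l\ge1}S_l\operatorname{Re}(q^l)/l$. The terms with $l\ge3$ total $O(r\eta^4)$, because $\operatorname{Re}(q^3)=O(\eta^4t^6)$ and $|q|=O(\eta t^2)$. The first two terms then give

$$
\ln|R(x)|=\frac{r\eta^2}4\Big(\frac1{(1-\eta)^2}-\frac1{1-\eta}\Big)+O(r\eta^4)\ge\frac{r\eta^3}5
$$

for small $\eta$. By Lemma B.1(1) and (12), some $j\le k$ with $W_j\le1/\rho$ satisfies

$$
|\mu_j|\ge e^{r\eta^3/6}\ge\rho^{-c_0\eta^3/3}.
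$$

This is (11) with $\delta=c_0\eta^3/9$.

**Conclusion.** In both ranges $k\le C_1\ell$, where $C_1$ depends only on $c$. Take the smaller of the two values of $\delta$. Choose $\alpha_0\le C_1^{-2}$ small enough for both ranges, and apply Lemma B.2. When a level first enters $\operatorname{supp}z_i$, we have $x_i=\theta_{i-1}z_i\ne0$ on that level. Its volume is therefore counted in $\operatorname{Work}(N)$ for every $N\ge i$. ∎
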